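\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,url}

\newcommand{\bGamma}{\mathbf{\Gamma}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\CSP}{\operatorname{CSP}}
\newcommand{\MCSP}{\operatorname{MCSP}}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}

\begin{document}

\title{A short proof of tractability for CSPs with a prototype of tractable algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{CSPs with a prototype of tractable algebras}
\institute{}
\maketitle

\begin{abstract}
Fix a finite template $\bGamma$ and a finite set $\cB$ of similar algebras on its domain. Takhanov introduced a template $\bGamma^{\cB}$ whose solutions attach an algebra from $\cB$ to each variable so that all constraints become subalgebras. His main theorem says that if every algebra in $\cB$ is tractable, then an instance of $\CSP(\bGamma)$ given with a homomorphism to $\bGamma^{\cB}$ can be solved in polynomial time. The difficult step, from the tractability of each algebra to that of the collection, is left there without proof, and the known arguments for it use the CSP dichotomy theorem.

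We give a short proof of the whole statement without that theorem. We quote only the classical NP-hardness criterion and the theorems of Barto and Kozik on cyclic terms and absorption. The proof adds one algebra at a time, and uses the algorithm for the earlier algebras to solve a relaxation in which variables receive terms instead of values.
\end{abstract}

\section{Introduction}

A fixed-template constraint satisfaction problem $\CSP(\bGamma)$ asks for a homomorphism from an input structure $\bR$ to a finite structure $\bGamma$. Its complexity is governed by the polymorphisms of $\bGamma$. An individual instance may have further symmetries, which act differently on different variables. Green and Cohen~\cite{GC} exploited this by ordering the domain of each variable separately so that the constraints become max-closed. Takhanov~\cite{Tak} replaced the orders by an arbitrary finite set $\cB$ of similar algebras. The admissible ways of distributing these algebras over the variables are the homomorphisms $\chi:\bR\to\bGamma^{\cB}$, for a certain template $\bGamma^{\cB}$. Finding $\bR\to\bGamma$ when $\chi$ is given is the \emph{CSP with an input prototype}, $\CSP^+_{\bGamma^{\cB}}(\bGamma)$.

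\paragraph{\bf Motivation.}
The main result of~\cite{Tak} is that this problem is tractable if every algebra in $\cB$ is. Theorem~1 there obtains the conclusion from a joint hypothesis: the multi-sorted language of all subalgebras of products of members of $\cB$ is tractable. That step is immediate, because $\chi$ turns the input into an instance over this language. The substance lies in a subsequent remark, stated without proof, that individually tractable algebras are jointly tractable. Bergman and DeMeo~\cite{BD} raise the same issue of joint tractability.

The proofs of this remark that we know pass through the dichotomy theorem of Bulatov~\cite{Bul} and Zhuk~\cite{Zhuk17}. The original proofs of that theorem, and the simplification in~\cite{Zhuk24}, rest on long structure theories. A recent proof by Zhuk~\cite{Zhuk26} constructs palette symmetric terms by an induction that starts from supernilpotent algebras, and uses them to round higher levels of the affine relaxation. Bodirsky~\cite{Bod} derives a fixed-parameter algorithm from these terms. Zhuk also reports a note by Anthropic announcing a simple algorithm for tractable CSPs~\cite{Ant}. We have not seen that note, so we can neither compare with it nor exclude an overlap.

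\paragraph{\bf Our results.}
We prove Takhanov's theorem, for fixed $\bGamma$ and $\cB$, assuming only that each algebra is tractable (Theorem~\ref{thm:main}). The work is in Theorem~\ref{thm:cyclic}, which solves multi-sorted instances of bounded arity over algebras of size at most $p$ with an idempotent cyclic operation of odd prime arity $p$.

Suppose that we can already handle some algebras, including all those smaller than $\A$. We relax an instance involving $\A$ by assigning to each variable a \emph{term} in its possible values. The terms need only be consistent modulo the identities of the earlier algebras. This relaxation has three useful properties:
\begin{itemize}
\item it is itself a CSP over the earlier algebras;
\item its solutions can be substituted into one another, which lets us move the sets of values that they mention;
\item once these sets lie in proper subalgebras of $\A$, evaluating the terms gives a true solution.
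\end{itemize}
We show that either the sets can be moved that far, or the instance reduces to a proper quotient of $\A$ and one system of linear equations. No commutator theory, tame congruence theory, or algorithm for bounded width or few subpowers is needed.

Several ingredients are borrowed. The relaxation is a minor condition in the sense of~\cite{BBKO}; see~\cite{BHZ} for relaxations of this kind. Singleton tests and induction on the domains also drive~\cite{Zhuk26}, which is the closest work we know. Nesting of terms is the star composition of~\cite{BK}. Lemma~\ref{lem:simple} is a form of a known classification~\cite{Zhuk17,BBBKZ}, and Lemma~\ref{lem:helly} adapts the near-unanimity argument of~\cite{JCC}. The case distinction in Lemma~\ref{lem:alt} is modelled on the use of centralizers in~\cite{Bul}, and Lemma~\ref{lem:collapse} on Mar\'oti's retractions~\cite{Mar}. Lemma~\ref{lem:linear} combines the witnesses of Bulatov and Dalmau~\cite{BuD} with the idea of learning linear equations from recursive calls~\cite{Zhuk17}.

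\paragraph{\bf Organization.}
Section~\ref{sec:prelim} contains the definitions and the two quoted facts. Section~\ref{sec:construction} constructs the relaxation. Section~\ref{sec:main} carries out the induction and deduces the main theorem.

\section{Preliminaries}\label{sec:prelim}

We treat CSPs as search problems. A finite algebra is \emph{tractable} if $\CSP(\Gamma)$ is solvable in polynomial time for every finite set $\Gamma$ of subalgebras of its finite powers. Subalgebras are identified with their universes, and a \emph{proper} subalgebra is one that is neither empty nor the whole algebra. A subset of a product is \emph{subdirect} if it projects onto every factor.

\subsection{Multi-sorted CSPs}

An \emph{instance} consists of a finite set $V$ of variables, a domain $D_v$ for each $v\in V$, and constraints $C=(K,R)$ with $\emptyset\ne K\subseteq V$ and $R\subseteq\prod_{v\in K}D_v$. A \emph{solution} is a tuple in $\prod_v D_v$ whose restriction to each $K$ lies in the corresponding $R$. Taking scopes to be sets loses nothing: if a variable is repeated, keep the tuples that agree at its occurrences.

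For a finite set $\cB$ of similar finite algebras, $\CSP_r(\cB)$ is the problem in which each $D_v$ is a copy of a member of $\cB$, each $R$ is a subalgebra of the product, and $|K|\le r$ (cf.~\cite{BJ}).

\subsection{The lifted language}

Let $\bGamma=(D,\varrho_1,\dots,\varrho_s)$, and let $\cB$ be a set of algebras on $D$ in one finite signature. Following~\cite{Tak}, put $\bGamma^{\cB}=(\cB,\varrho_1^{\cB},\dots,\varrho_s^{\cB})$, where
$$
(\A_1,\dots,\A_m)\in\varrho^{\cB}\iff \varrho\text{ is a subalgebra of }\A_1\times\dots\times\A_m .
$$
The \emph{lifted language} $\Gamma_{\bGamma^{\cB}}$ has one copy of $D$ as a sort for each member of $\cB$. Its relations are the sorts themselves and a copy of $\varrho_i$ on each list of sorts in $\varrho_i^{\cB}$. Its multi-sorted CSP is denoted $\MCSP(\Gamma_{\bGamma^{\cB}})$.

Let $r\ge1$ bound the arities of $\bGamma$. Every instance of $\MCSP(\Gamma_{\bGamma^{\cB}})$ is an instance of $\CSP_r(\cB)$. So is every instance $(\bR,\chi)$ of $\CSP^+_{\bGamma^{\cB}}(\bGamma)$, if we take $D_v=\chi(v)$.

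\subsection{Cyclic algebras}

An operation $t$ is \emph{cyclic} if $t(x_1,\dots,x_p)=t(x_2,\dots,x_p,x_1)$, and \emph{idempotent} if $t(x,\dots,x)=x$. A subalgebra $H$ of $Q$ \emph{absorbs} $Q$ with respect to a term $f$ if the value of $f$ lies in $H$ whenever at most one argument lies outside $H$. A subdirect $R\subseteq Q\times Q'$ is \emph{linked} if it is connected as a bipartite graph.

\begin{fact}[\cite{BJK}; {\cite[Theorems 1.4 and 4.1]{BK}}]\label{fact:cyclic}
If $\bGamma$ is a finite template over $D$ and $\CSP(\bGamma)$ is not NP-complete, then $\bGamma$ has a cyclic polymorphism of every prime arity $p>|D|$.
\end{fact}
The sources state this for cores. In general, precompose with a retraction onto the core; the resulting polymorphism need not be idempotent.

\begin{fact}[Absorption Theorem {\cite[Theorem 2.11]{BK}}]\label{fact:abs}
Let $Q,Q'$ be finite idempotent algebras with a common cyclic term of arity at least $2$. If $Q\times Q'$ has a proper subalgebra that is subdirect and linked, then $Q$ or $Q'$ has a proper absorbing subalgebra.
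\end{fact}

Fix an odd prime $p$. A \emph{cyclic algebra} is a nonempty set of at most $p$ elements with one $p$-ary idempotent cyclic operation $t$. Until the proof of Theorem~\ref{thm:main}, all terms are built from $t$.

For a prime $q\neq p$, we equip $\Z_q$ with $t=(x_1+\dots+x_p)/p$. The nonempty subalgebras of $\Z_q^m$ are then affine subspaces. Indeed, translate one so that it contains $0$. It is closed under division by $p$, hence by finiteness under multiplication by $p$, and hence under $x+y=p\,t(x,y,0,\dots,0)$. The term operations of a given arity form the subalgebra generated by the projections. They are therefore exactly the maps $\sum\lambda_ix_i$ with $\sum\lambda_i=1$.

\section{The construction}\label{sec:construction}

List the finitely many cyclic algebras, up to isomorphism, in order of nondecreasing size. Fix a member $\A$ of the list with universe $A$, where $|A|\ge2$, and call the algebras before it \emph{old}. In particular, the proper subalgebras and proper quotients of $\A$ are old. Until Theorem~\ref{thm:cyclic} we assume the induction hypothesis:
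\begin{center}
\emph{for every $r$, $\CSP_r$ over the old algebras is solvable in polynomial time.}
\end{center}
Let $I$ be an instance of bounded arity whose domains are old or equal to $\A$. We call its variables \emph{old} and \emph{new}, respectively. We write $g\approx g'$ if the terms $g,g'$ define the same operation in every old algebra.

A \emph{box} $L$ is a family of nonempty subsets $L_v\subseteq D_v$. For a constraint $(K,R)$, let $R\cap L$ be the set of $\ba\in R$ with $a_v\in L_v$ for all $v\in K$. The notation $g(y_i)_{i\in J}$ stands for a term whose arguments are indexed by $J$, with $y_i$ in place $i$.

\begin{definition}
A box $L$ is \emph{feasible} if there are terms $g_v(x_a)_{a\in L_v}$ for the variables $v$, and $g_C(x_{\ba})_{\ba\in R\cap L}$ for the constraints $C=(K,R)$, such that
\begin{equation}\label{eq:minor}
g_C(x_{a_v})_{\ba\in R\cap L}\approx g_v(x_a)_{a\in L_v}\qquad\text{whenever } v\in K .
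\end{equation}
\end{definition}

A box containing a solution is feasible: take single variables as the terms. Feasibility is preserved when a box is enlarged. A feasible box meets every constraint relation, since every term contains a variable.

\begin{example}
If only the one-element algebra is old, feasibility just says that $L$ meets every constraint relation. If $\Z_2$ is the only other old algebra, it is the affine relaxation modulo $2$.
\end{example}

\begin{lemma}\label{lem:box}
\begin{enumerate}
\item[(a)] Feasibility can be decided in polynomial time.
\item[(b)] If $L$ is feasible and $L_v$ lies in a proper subalgebra of $\A$ for every new $v$, then $I$ has a solution.
\item[(c)] Let $L^1,\dots,L^m$ be feasible boxes, $m\geq1$, and let $L$ be a box. Suppose that maps $\varphi_v:L^1_v\times\dots\times L^m_v\to L_v$, applied coordinatewise, send $(R\cap L^1)\times\dots\times(R\cap L^m)$ into $R$ for every constraint $(K,R)$. Then $L$ is feasible. In particular, this holds if some term $\tau$ satisfies $\tau(L^1_v,\dots,L^m_v)\subseteq L_v$ for all $v$.
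\end{enumerate}
\end{lemma}

\begin{proof}
(a) Up to $\approx$, a term is determined by its tables of values in the old algebras. Introduce one variable for each table entry of each unknown term. The tables that come from terms form a subalgebra of a product of old algebras, so each unknown term contributes one constraint. The unknown terms have boundedly many arguments, so these constraints have bounded arity. The identities~\eqref{eq:minor} are equalities between table entries. Now apply the induction hypothesis.

(b) Put $s_v=g_v(a)_{a\in L_v}$. For $C=(K,R)$, the tuple $g_C(\ba)_{\ba\in R\cap L}$ belongs to $R$. Its entry at $v$ is computed inside an old algebra containing $L_v$, so it equals $s_v$ by~\eqref{eq:minor}.

(c) Let the terms $g^i_v,g^i_C$ witness that $L^i$ is feasible. Nest them:
$$
g_v=g^1_v\Bigl(\cdots g^m_v\bigl(x_{\varphi_v(a^1,\dots,a^m)}\bigr)_{a^m\in L^m_v}\cdots\Bigr)_{a^1\in L^1_v}.
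$$
Define $g_C$ in the same way from the $g^i_C$ and the variables $x_{\varphi(\ba^1,\dots,\ba^m)}$, whose indices lie in $R\cap L$. On the left side of~\eqref{eq:minor}, the innermost variables become $x_{\varphi_v(a^1_v,\dots,a^m_v)}$. The identities for $L^m,\dots,L^1$ now let us replace $g^m_C$ by $g^m_v$, then $g^{m-1}_C$ by $g^{m-1}_v$, and so on. The result is $g_v$. \qed
\end{proof}

For $\ba\in\prod_{v\in K}D_v$, the \emph{pinned box} $L^{\ba}$ is $\{a_v\}$ at each $v\in K$ and $D_v$ elsewhere.

\begin{definition}
An instance is \emph{$k$-pruned} if for every nonempty $K\subseteq V$ with $|K|\le k$ it has a distinguished constraint $(K,R_K)$, such that $R_K\neq\emptyset$, $R_{\{v\}}=D_v$, and $L^{\ba}$ is feasible for every $\ba\in R_K$.
\end{definition}

Feasible boxes meet all constraint relations. Hence in a $k$-pruned instance each $R_K$ is subdirect, and $R_{K'}$ projects into $R_K$ whenever $K\subseteq K'$.

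\begin{lemma}\label{lem:prune}
For fixed $k\ge1$, one can in polynomial time either find that $I$ has no solution, or turn it into a $k$-pruned instance with the same solutions whose domains are subalgebras of the original ones.
\end{lemma}

\begin{proof}
Add the constraints $R_K$, initially full. Repeatedly replace some $R_K$ by $\{\ba\in R_K\mid L^{\ba}\text{ is feasible}\}$. This loses no solution, and the new relation is a subalgebra by Lemma~\ref{lem:box}(c) with $\tau=t$. Whenever $R_{\{v\}}$ shrinks, shrink $D_v$ to it and restrict all constraints accordingly. Reject if a relation becomes empty, and stop when nothing changes. There are only polynomially many tuples to delete. \qed
\end{proof}

\section{The complexity of $\CSP^+_{\bGamma^{\cB}}(\bGamma)$}\label{sec:main}

Fix a maximal proper congruence $\theta$ of $\A$. The algorithm depends on the simple algebra $Q=\A/\theta$.

\subsection{The simple quotient}

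\begin{definition}
A family $\cH$ of nonempty subalgebras of $Q$ is \emph{$n$-Helly} if it contains $Q$ and some proper subalgebra, and the following hold for all $m$, all subdirect subalgebras $R$ of $Q^m$, and all $H_1,\dots,H_m\in\cH$.
\begin{itemize}
\item[] \textup{(H1)} If $R\cap\prod_i H_i$ is nonempty, its projection to each coordinate is in $\cH$.
\item[] \textup{(H2)} If every set of at most $n$ of the conditions $x_i\in H_i$ is satisfied by some $\bx\in R$, then $R\cap\prod_i H_i$ is nonempty.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:simple}
Either $Q$ has an $n$-Helly family for some $n\ge2$, or $Q\cong\Z_q$ for a prime $q\ne p$.
\end{lemma}

\begin{proof}
Suppose that a proper subalgebra absorbs $Q$ with respect to an $n$-ary term $f$. Let $\cH$ consist of all nonempty subalgebras that absorb with respect to $f$. Then $R\cap\prod_i H_i$ absorbs $R$, and projecting gives (H1). For (H2), use induction on the number of conditions. Given more than $n$ of them, take $n$ tuples, each satisfying all but one, with different exceptions. Applying $f$ gives a tuple that satisfies them all.

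Now suppose that $Q$ has no proper absorbing subalgebra. Then neither has $Q^m$. Indeed, a nonempty absorbing subalgebra projects onto the first factor, and by idempotence each of its fibres absorbs $Q^{m-1}$.

Call a proper subalgebra $R$ of $Q^m$, $m\ge2$, \emph{critical} if its projections to any $m-1$ coordinates are full. Single out any coordinate and view $R$ as a subset of $Q\times Q^{m-1}$. Lying in the same connected component is a congruence on $Q$. It is not total by Fact~\ref{fact:abs}, so it is equality. Thus each coordinate of a critical relation is a function of the others. In particular, a binary critical relation is the graph of a bijection.

Assume that all critical relations are binary, and let $R$ be a subdirect subalgebra of $Q^m$. Group together the coordinates that are related by bijections. The projection of $R$ to one coordinate from each group is full, since otherwise a minimal non-full projection would be critical of arity at least $3$. So the groups are independent, and each is determined by any one of its coordinates. Hence $Q$ and its singletons form a $2$-Helly family.

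Finally, assume that some critical relation has arity at least $3$. Fixing all but three coordinates gives the graph of a quasigroup operation $x\cdot y$ that is a homomorphism $Q^2\to Q$. Choose $c\in Q$. The maps $\alpha(x)=x\cdot c$ and $\beta(y)=c\cdot y$ are automorphisms of $Q$. So $x+y=\alpha^{-1}(x)\cdot\beta^{-1}(y)$ is again a quasigroup operation and a homomorphism, and it has the neutral element $0=c\cdot c$.

Put $e(x)=t(x,0,\dots,0)$. Every tuple is the sum, in any order and bracketing, of its single-entry parts. Since $t$ is cyclic and commutes with $+$,
$$
t(x_1,\dots,x_p)=e(x_1)+\dots+e(x_p)
$$
in any order and bracketing. By idempotence $e$ is injective, hence bijective. As $p\ge3$, it follows that $(Q,+)$ is an abelian group, and $e$ is division by $p$. Every subgroup now defines a congruence of $Q$, so the group has prime order $q\ne p$. \qed
\end{proof}

\subsection{Quotients with a Helly family}

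\begin{lemma}\label{lem:helly}
If $Q$ has an $n$-Helly family $\cH$ and $k=n|Q|+1$, then every $k$-pruned instance has a solution.
\end{lemma}

\begin{proof}
Let $X$ be the set of new variables. If $X$ is empty, apply Lemma~\ref{lem:box}(b) to a pinned box. Otherwise, call $L$ an \emph{$\cH$-box} if $L_v=D_v$ for $v\notin X$, and $L_v$ is the preimage in $A$ of some $H_v\in\cH$ for $v\in X$.

We claim that \emph{an $\cH$-box is feasible if it meets $R_K$ for all nonempty $K\subseteq X$ with $|K|\le n$.} Let $L^1,\dots,L^m$ be the boxes pinned at all tuples of all the $R_K$. Put
$$
\Omega=\{(v,\omega)\mid v\in X,\ \omega\in L^1_v\times\dots\times L^m_v\},
$$
and let $R$ be the subalgebra of $Q^{\Omega}$ generated by the tuples $\by^i$ with $\by^i(v,\omega)=\omega_i/\theta$. If $L^i$ pins $v$ to $a$, then $\by^i(v,\omega)=a/\theta$ for every $\omega$. So $R$ is subdirect.

Impose the condition $H_v$ at each coordinate $(v,\omega)$. Any $n$ coordinates involve a set $K$ of at most $n$ variables, and the generator belonging to a tuple of $R_K\cap L$ satisfies their conditions. By (H2), some element $\tau(\by^1,\dots,\by^m)$ of $R$ satisfies all the conditions. This says that $\tau(L^1_v,\dots,L^m_v)\subseteq L_v$ for all $v$, and the claim follows from Lemma~\ref{lem:box}(c).

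The full box is a feasible $\cH$-box. Choose a feasible $\cH$-box $L$ in which as many $H_v$ as possible are proper, and suppose that $H_v=Q$ for some $v\in X$. For $K\subseteq X\setminus\{v\}$ with $|K|<k$, let
$$
E_K=\{a_v/\theta\mid \ba\in R_{K\cup\{v\}}\cap L\}.
$$
This set is nonempty because $L$ is feasible. It belongs to $\cH$ by (H1), applied to the image of $R_{K\cup\{v\}}$ modulo $\theta$. It decreases as $K$ grows.

For each element of $Q$ that is missing from some $E_K$ with $|K|\le n$, select one such $K$. Let $K_0$ be the union of the selected sets. Then $|K_0|<k$, and $E_{K_0}\subseteq E_K$ whenever $|K|\le n$. Replace $H_v$ by a proper member of $\cH$ contained in $E_{K_0}$; this can be $E_{K_0}$ itself unless $E_{K_0}=Q$. The new box satisfies the hypothesis of the claim, contrary to the choice of $L$.

So all $H_v$ are proper, and Lemma~\ref{lem:box}(b) gives a solution. \qed
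\end{proof}

\subsection{Affine quotients}

Let $Q=\Z_q$. Fix a minimal congruence $\mu$ of $\A$ other than equality, and regard it as a subalgebra of $\A^2$. Let $I/\mu$ be the instance obtained by factoring all new domains by $\mu$ and taking the images of the relations. Its domains are old, so we can solve it.

\begin{lemma}\label{lem:alt}
At least one of the following holds.
\begin{enumerate}
\item[(i)] There are a term $\sigma(x,\by)$, equal to $x$ in $Q$, and a tuple $\bc$ over $A$ such that the map $x\mapsto\sigma(x,\bc)$ is constant on every $\mu$-class.
\item[(ii)] There is a homomorphism $h:\mu\to\Z_q$ such that $h(a,b)=0$ if and only if $a=b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M$ be the set of maps $x\mapsto\sigma(x,\bc)$ on $A$ for which $\sigma$ equals $x$ in $Q$. These maps preserve $\mu$ and are closed under composition. If every pair in $\mu$ is merged by some member of $M$, then a member with smallest image gives (i). So suppose that no member of $M$ merges the pair $(a,b)\in\mu$.

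Let $T$ be the subalgebra of $\A\times\A\times\Z_q$ generated by $(a,b,1)$ and all triples $(c,c,0)$. Read $(c,d,\lambda)\in T$ as an arc from $c$ to $d$ with label $\lambda$. All arcs stay inside $\mu$-classes. The \emph{weight} of a directed walk is the sum of its labels. We can lengthen any walk by loops labelled $0$.

\emph{Every loop has label $0$.} A loop with label $\lambda$ comes from a term $\tau$ with $\tau(a,\bc)=\tau(b,\bc)$ that equals $\lambda x+\sum\lambda_iy_i$ in $Q$. Suppose that $\lambda\ne0$. Then $\lambda^{-1}(w-\sum\lambda_iy_i)$ is the operation of a term $s(w,\by)$ in $Q$. The term $s(\tau(x,\by),\by)$ gives a member of $M$ that merges $a$ and $b$, a contradiction.

\emph{Every closed walk has weight $0$.} It suffices to consider simple cycles, which have length at most $|A|\le p$. Lengthen such a cycle to $p$ arcs and apply $t$ to these arcs in order. By cyclicity the result is a loop, and its label is the weight divided by $p$.

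\emph{Any two $\mu$-related elements are reachable from each other.} Given an arc $(c,d,\lambda)$, let $c_i=t(d,\dots,d,c,\dots,c)$ with $i$ entries $d$. Applying $t$ to this arc and $p-1$ loops shows that $(c_{i-1},c_i,\lambda/p)\in T$ for $1\le i\le p$. Subdividing $(a,b,1)$ repeatedly in this way gives arbitrarily long walks with nonzero labels, hence without loops. So some cycle contains two distinct vertices. Mutual reachability is a congruence, because $t$ can be applied to walks of equal length. It lies in $\mu$ and is not equality, so it is $\mu$.

For $(c,d)\in\mu$, define $h(c,d)$ as the weight of any walk from $c$ to $d$. This is well defined because there is a walk back. Applying $t$ to walks shows that $h$ is a homomorphism. Weights add along walks, so $h^{-1}(0)$ is an equivalence relation, and hence a congruence of $\A$. It lies in $\mu$ and omits $(a,b)$, so it is equality. \qed
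\end{proof}

\begin{lemma}\label{lem:collapse}
In case (i), a $1$-pruned instance $I$ has a solution if $I/\mu$ has one.
\end{lemma}

\begin{proof}
Let $z$ solve $I/\mu$, and let $v_1,\dots,v_n$ be the new variables. We may assume $n\ge1$. Write $\bc=(c_1,\dots,c_l)$, and let $L^{ij}$ be the feasible box that pins $v_i$ to $c_j$. Define terms
$$
\tau_0=x,\qquad \tau_i=\sigma(\tau_{i-1},y_{i1},\dots,y_{il}).
$$
For $\omega\in\prod_{i,j}L^{ij}_v$, put $\varphi_v(\omega)=\tau_n(a,\omega)$, where $a=z_v$ if $v$ is old, and $a$ is any element of the $\mu$-class $z_v$ if $v$ is new.

The choice of $a$ does not matter. For $v=v_i$, the possible values of $\tau_{i-1}$ are $\mu$-related, and the next step applies $x\mapsto\sigma(x,\bc)$ to them. Consequently, on each constraint we may compute the maps $\varphi_v$ by substituting for $x$ a tuple of that constraint lying over $z$. So these maps preserve the constraint.

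In $Q$ we have $\tau_n=x$. For new $v$, the image of $\varphi_v$ therefore lies in one $\theta$-class, which is a proper subalgebra of $\A$. Apply Lemma~\ref{lem:box}(c) and then Lemma~\ref{lem:box}(b). \qed
\end{proof}

\begin{lemma}\label{lem:linear}
In case (ii), the solvability of $I$ can be decided in polynomial time.
\end{lemma}

\begin{proof}
Let the constraints be $(K_1,R_1),\dots,(K_m,R_m)$. Let $S$ be the subalgebra of $R_1\times\dots\times R_m$ consisting of those $\bx=(\bx_1,\dots,\bx_m)$ in which any two entries at the same variable $v$ are equal if $v$ is old, and $\mu$-related if $v$ is new. Its elements are obtained from solutions of $I/\mu$ by choosing a preimage separately in each constraint. Find one element $\bx^0\in S$, or reject if there is none.

Let $\delta(\bx)$ be the vector of all values $h(x_{i,v},x_{j,v})$, where $i<j$ and $v\in K_i\cap K_j$ is new. Then $\delta$ is a homomorphism from $S$ to a power of $\Z_q$, so $\delta(S)$ is an affine subspace. The instance $I$ is solvable if and only if $0\in\delta(S)$.

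For each $j$ and all $\ba,\bb\in R_j$, search for one \emph{witness}, that is, a pair $\bx,\by\in S$ with
$$
\bx_i=\by_i\ \text{ for } i<j,\qquad \bx_j=\ba,\qquad \by_j=\bb .
$$
This is a CSP over the old algebras. Take two copies of $I/\mu$, identify them on $K_1\cup\dots\cup K_{j-1}$, and pin them on $K_j$ to the images of $\ba$ and $\bb$. When lifting a solution, choose $\ba$ and $\bb$ in $R_j$, and use the same preimage for both copies in each earlier constraint. Let $W$ be the span of the differences $\delta(\bx)-\delta(\by)$ over the witnesses found.

We show by downward induction on $j$ that $\delta(\bx)-\delta(\by)\in W$ whenever $\bx,\by\in S$ agree in their first $j$ components. This is clear for $j=m$. Suppose that $\bx,\by$ agree in the first $j-1$ components, and let $\bx',\by'$ be the witness found for $(j,\bx_j,\by_j)$. The elements
$$
t(\bx,\by',\bx,\dots,\bx)\quad\text{and}\quad t(\by,\bx',\bx,\dots,\bx)
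$$
agree in the first $j-1$ components, and by cyclicity also in component $j$. By induction, $W$ contains the difference of their images under $\delta$, which is
$$
\tfrac1p\Bigl(\bigl(\delta(\bx)-\delta(\by)\bigr)-\bigl(\delta(\bx')-\delta(\by')\bigr)\Bigr).
$$
Since $\delta(\bx')-\delta(\by')\in W$, the induction step follows.

The case $j=0$ gives $\delta(S)=\delta(\bx^0)+W$. Gaussian elimination decides whether this subspace contains $0$. \qed
\end{proof}

\subsection{Tractability of the lifted language}

\begin{theorem}\label{thm:cyclic}
For every fixed odd prime $p$ and every fixed $r$, the problem $\CSP_r$ over all cyclic algebras (of arity $p$ and size at most $p$) is solvable in polynomial time.
\end{theorem}

\begin{proof}
Use induction along the list of Section~\ref{sec:construction}, for all $r$ at once. The one-element algebra is trivial. When $\A$ is added, Lemmas~\ref{lem:simple} and~\ref{lem:alt} leave three cases.
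\begin{itemize}
\item If $Q$ has a Helly family, prune and accept unless the pruning rejects (Lemmas~\ref{lem:prune} and~\ref{lem:helly}).
\item In case (i), prune and then solve the quotient by $\mu$ (Lemmas~\ref{lem:prune} and~\ref{lem:collapse}).
\item In case (ii), use Lemma~\ref{lem:linear}.
\end{itemize}
This decides solvability. Singletons are subalgebras, so a solution can be found by fixing the variables one at a time. The list has constant length, and so the running time is polynomial. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $\cB$ be a finite set of similar finite algebras, each of which is tractable. Then $\CSP_r(\cB)$ is solvable in polynomial time for every fixed $r$. In particular, if the algebras are defined on the domain of a finite template $\bGamma$, then $\MCSP(\Gamma_{\bGamma^{\cB}})$ and $\CSP^+_{\bGamma^{\cB}}(\bGamma)$ are solvable in polynomial time.
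\end{theorem}

\begin{proof}
If $\mathrm{P}=\mathrm{NP}$ there is nothing to prove, so assume otherwise. Take an odd prime $p$ larger than the sizes of all members of $\cB$.

Let $\A\in\cB$. The $p$-ary term operations of $\A$ form a subalgebra of $\A^{A^p}$. By Fact~\ref{fact:cyclic}, this relation has a $p$-ary cyclic polymorphism $f$. Applying $f$ to the $p$ projections shows that $f$ is itself a term operation. Next, let $\bx^{(i)}$ denote the $i$-th cyclic shift of $\bx$. If $s$ is a $p$-ary term that is cyclic in some members of $\cB$, and $s'$ is cyclic in one more, then
$$
s'\bigl(s(\bx^{(0)}),\dots,s(\bx^{(p-1)})\bigr)
$$
is cyclic in all of these. So a single term $s$ is cyclic throughout $\cB$.

It remains to make $s$ idempotent. Consider the families $e=(e_{\A}:A\to A)_{\A\in\cB}$ that preserve all relations allowed in $\CSP_r(\cB)$. Choose one for which the total size of the images is smallest. By minimality, $u(x)=e(s(x,\dots,x))$ permutes each image, and its inverse there is a power of $u$. Hence $t=u^{-1}\circ e\circ s$ is an idempotent cyclic operation on each image, and it preserves the restricted relations. Since $e$ maps solutions to solutions, we may restrict every domain to its image and apply Theorem~\ref{thm:cyclic}.

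The last assertion follows because both problems are special cases of $\CSP_r(\cB)$, as noted in Section~\ref{sec:prelim}. \qed
\end{proof}

\begin{remark}
If the multi-sorted language of all subalgebras of products of members of $\cB$ is tractable, then so is each member: use only one sort. Thus Theorem~\ref{thm:main} contains Theorem~1 of~\cite{Tak}, and it also proves the remark that follows that theorem.
\end{remark}

\section{Conclusions}

The tractability of the members of $\cB$ was used only to obtain cyclic terms. Together with Fact~\ref{fact:cyclic}, the argument therefore also reproves the dichotomy theorem for finite templates. The algorithm is not practical: the exponent of its running time grows with each algebra added, whereas the exponent in~\cite{Bod} is independent of the domain. We do not know whether the relaxation can give a comparable bound, or whether it has a useful counterpart for valued constraints.

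\begin{thebibliography}{99}

\bibitem{Ant}
Anthropic: Note announcing a simple algorithm for tractable CSPs (2026), as cited in~\cite{Zhuk26}.
\url{https://github.com/anthropics/crypto-notes/tree/main/notes/000141-simple-tractable-csp-algorithm}

\bibitem{BBBKZ}
Barto, L., Brady, Z., Bulatov, A., Kozik, M., Zhuk, D.: Unifying the three algebraic approaches to the CSP via minimal Taylor algebras. arXiv:2104.11808

\bibitem{BBKO}
Barto, L., Bul\'in, J., Krokhin, A., Opr\v{s}al, J.: Algebraic approach to promise constraint satisfaction. J. ACM 68(4) (2021)

\bibitem{BHZ}
Barto, L., Hadek, M., Zhuk, D.: Toward a uniform algorithm and uniform reduction for constraint problems. arXiv:2604.06335 (2026)

\bibitem{BK}
Barto, L., Kozik, M.: Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. Log. Methods Comput. Sci. 8(1) (2012). arXiv:1201.0557

\bibitem{BD}
Bergman, C., DeMeo, W.: Universal algebraic methods for constraint satisfaction problems. Log. Methods Comput. Sci. 18(1), 12:1--12:37 (2022)

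\bibitem{Bod}
Bodirsky, M.: Taylor CSPs are FPT when parameterized by domain size. arXiv:2612.43838 (2026)

\bibitem{Bul}
Bulatov, A.: A dichotomy theorem for nonuniform CSPs. In: FOCS 2017, pp. 319--330

\bibitem{BuD}
Bulatov, A., Dalmau, V.: A simple algorithm for Mal'tsev constraints. SIAM J. Comput. 36(1), 16--27 (2006)

\bibitem{BJ}
Bulatov, A., Jeavons, P.: An algebraic approach to multi-sorted constraints. In: CP 2003, LNCS 2833, pp. 183--198

\bibitem{BJK}
Bulatov, A., Jeavons, P., Krokhin, A.: Classifying the complexity of constraints using finite algebras. SIAM J. Comput. 34(3), 720--742 (2005)

\bibitem{GC}
Green, M., Cohen, D.: Domain permutation reduction for constraint satisfaction problems. Artif. Intell. 172, 1094--1118 (2008)

\bibitem{JCC}
Jeavons, P., Cohen, D., Cooper, M.: Constraints, consistency and closure. Artif. Intell. 101, 251--265 (1998)

\bibitem{Mar}
Mar\'oti, M.: Tree on top of Maltsev. Manuscript

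\bibitem{Tak}
Takhanov, R.: On the induced problem for fixed-template CSPs. arXiv:1708.08292

\bibitem{Zhuk17}
Zhuk, D.: A proof of the CSP dichotomy conjecture. J. ACM 67(5) (2020)

\bibitem{Zhuk24}
Zhuk, D.: A simplified proof of the CSP dichotomy conjecture and XY-symmetric operations. arXiv:2404.01080 (2024)

\bibitem{Zhuk26}
Zhuk, D.: Universal algorithms for the constraint satisfaction problem. arXiv:2612.39321 (2026)

\end{thebibliography}

\end{document}
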